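# Deterministic Safe Policy Improvement and its Mean–CVaR Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy Improvement (SPI) algorithms either penalize uncertain action values or restrict the set of policies, and experiments suggest that the first class has the worse lower tail. Acting greedily on penalized values yields a deterministic policy. We ask what this alone costs when the baseline is stochastic. For $S$ states, $A$ actions, $n$ episodes and an effective horizon of order at least $\log S$, we determine the worst-case trade-off between mean loss and CVaR loss up to logarithmic factors. The best mean loss is of order $S/n$, with asymptotically sharp constant $1/e$. The best CVaR loss is of order $\sqrt{SA/n}$. At small CVaR levels the two optima are incompatible, and between them the product of the two losses is of order $SA/n$. The upper bounds are attained by a polynomial-time algorithm that does not know the baseline. Learners that may return a stochastic policy face none of these limits.

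## 1 Introduction

An offline learner that replaces a running controller should not do much worse than that controller, either on average or on an unlucky data set. Scholl et al. [14] measure these two aspects by the mean and the 1%-CVaR (conditional value at risk) of the performance. They sort SPI algorithms into those that penalize the action-value function and those that restrict the policy set. In their experiments the penalizing algorithms are strong in the mean and weak in the CVaR.

The classes also differ in their output. A restricting algorithm keeps the randomness of the baseline where data are scarce. An algorithm that is greedy for penalized values commits to one action in every state. Could a better penalty close the gap, or does the commitment itself have a price?

We answer this for all learners that return a deterministic policy. Losses are measured against the baseline, with performances normalized to $[0,1]$. Table 1 summarizes the result.

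**Table 1.** Smallest worst-case mean loss of a deterministic learner whose worst-case CVaR loss at level $\alpha\le 1\%$ is at most $t\lesssim1$. Logarithmic factors are omitted, $n\gtrsim SA$ and $\gamma^{\log_2S}\ge1/2$. The exact statements are Theorems 1, 2 and 4.

| Allowed CVaR loss | Best mean loss |
|---|---|
| $t\ll\sqrt{SA/n}$ | no such learner exists |
| $\sqrt{SA/n}\ll t\ll\sqrt{SA/(\alpha n)}$ | $SA/(nt)$ |
| $t\gg\sqrt{SA/(\alpha n)}$ | $S/n$ |

In detail, our contributions are the following:

- We prove the lower bounds in Table 1. They hold for every penalty, and even if the baseline is known.
- We prove that repeating the last recorded action in each state loses at most $S/(en)$ in the mean. The bound does not depend on the number of actions or the discount factor, and its constant cannot be improved.
- We introduce Last-Action-SPI, which attains the whole trade-off through one hyper-parameter. It also keeps up with a deterministic policy proposed by any other algorithm.

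Section 2 fixes the setting and Section 3 reviews earlier work. The lower bounds are in Section 4, and the algorithm and its guarantee in Section 5. Section 6 compares the two classes and discusses the scope of the bounds.

## 2 Mathematical Framework

We consider a finite Markov Decision Process (MDP) with $S$ states, $A$ actions, initial state $s_0$, transition probabilities $P$, random rewards in $[0,1]$ and discount factor $0\le\gamma<1$. All policies are stationary. The performance of a policy $\pi$ is
$$\rho(\pi)=(1-\gamma)V^\pi(s_0)\in[0,1].$$

An *episode* is a trajectory from $s_0$ that is stopped after each step with probability $1-\gamma$. We write stopping as a move to an extra state $\partial$, so episodes follow the kernel
$$K(y|s,a)=\gamma P(y|s,a),\qquad K(\partial|s,a)=1-\gamma.$$
The *outcome* of an episode is the reward of its last step. It lies in $[0,1]$ and has expectation $\rho(\pi)$. For a state-action pair $x$, let $d_\pi(x)$ be the expected number of uses of $x$ in an episode, and $h_\pi(x)$ the probability of at least one use.

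The data are independent episodes of a baseline policy $\pi_b$. Longer trajectories can always be cut into episodes by stopping them artificially. We prove the lower bounds for unstopped trajectories, so our results cover both kinds of data.

**Definition 1.** A *deterministic learner* maps the data, and possibly its own random bits, to a deterministic policy $\hat\pi$. Its loss is $Z=\rho(\pi_b)-\rho(\hat\pi)$. We put
$$\mathrm{Mean}=\sup E[Z],\qquad \mathrm{Tail}=\sup\mathrm{CVaR}_\alpha(Z),$$
where the suprema run over all MDPs and baselines with the given $S$, $A$ and $\gamma$.

Here $\mathrm{CVaR}_\alpha(Z)$ is the average loss over the worst $\alpha$-fraction of runs. Equivalently, it is the supremum of $E[\omega Z]/\alpha$ over random variables $0\le\omega\le1$ with $E[\omega]=\alpha$. It is therefore monotone and subadditive, and it satisfies
$$E[Z]\le\mathrm{CVaR}_\alpha(Z)\le\sqrt{E[Z^2]/\alpha},\qquad \mathrm{CVaR}_\alpha(1_B)\le\mathbb P(B)/\alpha. \tag{1}$$
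Moreover, $\mathbb P(Z\ge t)\ge\alpha$ implies $\mathrm{CVaR}_\alpha(Z)\ge t$.

Throughout, $0<\alpha\le1/100$ and
$$L=\left\lceil\ln\frac{10n^3SA}{\alpha}\right\rceil,\qquad \kappa=\frac1{192}\sqrt{\frac{SA}{nL}},\qquad \eta=46\sqrt{\frac{L^3SA}{n}}. \tag{2}$$
Both $\kappa$ and $\eta$ equal $\sqrt{SA/n}$ up to logarithmic factors.

## 3 Related Work

### 3.1 The Two Classes

RaMDP [11] subtracts a count-based penalty from the reward, and R-MIN [14] gives the lowest possible value to rarely seen pairs. Once ties are broken, both are deterministic learners, as is planning in the estimated MDP.

SPIBB [6], Soft-SPIBB [10] and Adv-Soft-SPIBB [14] constrain the distance to $\pi_b$, and the method of Sharma et al. [15] defers to $\pi_b$ outside well-sampled states. Their guarantees rest on being able to act like the baseline, so they do not apply to deterministic learners.

### 3.2 Pessimism and Imitation

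Rashidinejad et al. [13] and Li et al. [7] analyze penalized value iteration, and the latter obtain minimax-optimal sample sizes. These results compare with an optimal policy and depend on how well the data cover it. We compare with the baseline and assume no coverage.

The closest result on the mean is due to Rajaraman et al. [12]. In finite-horizon MDPs they show that cloning a stochastic expert has an expected loss of order $\log(n)/n$, with no dependence on $A$. Their cloned policy is stochastic, and their states are indexed by time and so never recur. We borrow their idea of charging the loss to unseen states. We are not aware of earlier bounds on the trade-off in Table 1.

### 3.3 Splitting and Last-Exit Trees

The occupancy measure of a stochastic policy is a mixture of those of deterministic policies; see Feinberg and Rothblum [4]. Müller and Montúfar [9, Proposition 6] express the weights for a single state by determinants. The weights depend on the unknown transition probabilities. Two classical results allow us to sample from them using only data.

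**Proposition 1.**

(a) *(Anantharam and Tsoucas [1].)* Let $(X_t)_{t\le0}$ be a stationary irreducible finite Markov chain. For each state other than $X_0$, draw the edge by which it was last left. These edges form a spanning tree directed to $X_0$. The probability of each rooted tree is proportional to the product of the transition probabilities along its edges.

(b) *(Matrix-tree theorem, see Chaiken [2].)* For a transition matrix $Q$ and a state $\partial$, the sum of these products over all spanning trees directed to $\partial$ is $\det(I-Q')$. Here $Q'$ is $Q$ without the row and column of $\partial$.

## 4 Limitations of Deterministic Learners

In this section the learner knows $\pi_b$ and observes $n$ unstopped trajectories.

### 4.1 The Mean

A stochastic baseline can escape from a state by trying several actions. A deterministic policy that guesses wrong in an unseen state stays there forever.

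**Theorem 1.** Let $n\ge S\ge3$, $A\ge2$ and $\gamma\ge1/2$. Every deterministic learner satisfies
$$\mathrm{Mean}\ge\frac{S-2}{288n}.$$
As $S$, $A$ and $1/(1-\gamma)$ tend to infinity, it also satisfies $\mathrm{Mean}\ge(1-o(1))\,S/(en)$.

*Proof.* Let $2\le B\le A$ and $0<p\le1/(S-2)$. The states are $s_0$, $z_1,\dots,z_{S-2}$ and an absorbing goal. The reward is 1 in the goal and 0 elsewhere. From $s_0$, every action leads to each $z_i$ with probability $p$, and otherwise to the goal. In $z_i$, one action $\theta_i\in\{1,\dots,B\}$ leads to the goal and all others stay in $z_i$. The baseline is uniform on the first $B$ actions.

Put $c=(B-1)(1-\gamma)$. The normalized value of $z_i$ is $\gamma/(1+c)$ under the baseline. Under a deterministic policy it is $\gamma$ if the policy plays $\theta_i$, and 0 otherwise.

Draw the $\theta_i$ independently and uniformly. With probability $(1-p)^n$ no trajectory enters $z_i$. The learner then misses $\theta_i$ with probability at least $1-1/B$. Hence
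$$\mathrm{Mean}\ge\gamma^2(S-2)\,p\left[\Big(1-\frac1B\Big)(1-p)^n-\frac{c}{1+c}\right].$$
For the first claim take $B=2$ and $p=1/(6n)$, so that the bracket is at least $5/12-1/3=1/12$. For the second take $p=1/(n+1)$ and $B=\min\{A,\lceil(1-\gamma)^{-1/2}\rceil\}$. Then $(1-p)^n\ge1/e$, $B\to\infty$ and $c\to0$. ∎

### 4.2 The Trade-off

Now suppose the baseline spreads some probability over many options that are good on average but cannot be told apart. A deterministic learner can ignore them, which costs in the mean. It can also pick one of them, which costs in the tail.

**Theorem 2.** Let $S\ge3$, $A\ge2$ and $\gamma^{\log_2S}\ge1/2$. Every deterministic learner satisfies the following.

(a) $\mathrm{Tail}\ge\frac14\min\{\kappa,\frac1{64L}\}$.

(b) If $\kappa\le t\le\min\{\frac{\kappa}{6\sqrt\alpha},\frac1{64L}\}$ and $\mathrm{Tail}<t$, then $\mathrm{Mean}\ge\dfrac{\kappa^2}{4t}$.

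*Proof.* Let $0<t\le\min\{\kappa/(6\sqrt\alpha),1/(64L)\}$, and put
$$\epsilon=4t,\qquad p=\min\{1/2,\ \kappa^2/t^2\}.$$
Then $p\ge35\alpha$. We show that
$$\mathrm{Tail}\ge t\quad\text{or}\quad\mathrm{Mean}\ge tp/2. \tag{3}$$
For $t\ge\kappa$ we have $tp/2\ge\kappa^2/(4t)$, which gives (b). For $t=\min\{\kappa,1/(64L)\}$ we have $p=1/2$, and (a) follows from $\mathrm{Tail}\ge\mathrm{Mean}$.

*The MDPs.* We embed a bandit in a tree, a device familiar from Jaksch et al. [5]. Let $D$ be maximal with $2^{D+1}+1\le S$. Take a complete binary tree of depth $D$ rooted at $s_0$, and two absorbing states with rewards 1 and 0. All other rewards are 0, and any remaining states are unreachable. In an inner node the first action moves to the left child and all others move to the right child.

A pair of a leaf and an action is called an *arm*. Number the arms $0,\dots,k$. Since $2^D\ge S/4$, we have $SA/8\le k\le SA$. Arm $i$ leads to the rewarding state with probability $1/2+\epsilon\theta_i$, and otherwise to the other absorbing state. Here $\theta_0=0$ and $\theta_1,\dots,\theta_k\in\{-1,1\}$.

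The baseline reaches arm 0 with probability $1-p$ and each other arm with probability $p/k$. This is realized by a stationary policy, which does not depend on $\theta$. A deterministic policy reaches a single arm $I$, and its loss is
$$Z=\beta\epsilon\,(p\bar\theta-\theta_I),\qquad\text{where }\ \bar\theta=\frac1k\sum_{i=1}^k\theta_i\ \text{ and }\ \beta=\gamma^{D+1}\ge\frac12. \tag{4}$$
Draw $\theta_1,\dots,\theta_k$ independently with $\mathbb P(\theta_i=1)=3/4$.

*No arm can be identified.* For $i\ge1$, let $B_i$ be the number of successes minus the number of failures of arm $i$ in the data. The posterior probability of $\theta_i=-1$ is
$$\frac1{1+3\Lambda_i},\qquad\Lambda_i=\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^{B_i}.$$
As $\epsilon\le1/4$, the base of this power is at most $e^{5\epsilon}$. So $B_i\le1/(8\epsilon)$ implies $\Lambda_i\le2$, and the posterior probability is then at least $1/7$.

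Given $\theta$, the variable $B_i$ is a sum of $n$ independent terms in $\{0,\pm1\}$. Each has mean at most $2\epsilon p/k$ and second moment $p/k$. Put $\lambda=16\epsilon L\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb P\Big(B_i>\frac1{8\epsilon}\Big)\le\exp\Big(\frac{np}{k}(2\epsilon\lambda+\lambda^2)-2L\Big)\le\exp\Big(\frac{288\,np\,\epsilon^2L^2}{k}-2L\Big)\le e^{-L}.$$
The last step uses $p\epsilon^2\le16\kappa^2$, $k\ge SA/8$ and Equation 2. Thus, outside an event of probability $ke^{-L}\le p/20$, every arm $i\ge1$ has posterior probability at least $1/7$ of $\theta_i=-1$.

*The two cases.* Let $r=\mathbb P(I\ne0)$. If $r\le p/4$, then Equation 4 gives
$$E[Z]\ge\beta\epsilon(p/2-r)\ge tp/2,$$
and the same bound holds for some fixed $\theta$. If $r>p/4$, then
$$\mathbb P(\theta_I=-1)\ge\frac17\Big(\frac p4-\frac p{20}\Big)=\frac p{35}\ge\alpha,$$
and again this holds for some fixed $\theta$. On the event $\theta_I=-1$ we have $Z\ge\beta\epsilon(1-p)\ge t$, so $\mathrm{Tail}\ge t$. This proves Equation 3. ∎

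## 5 Last-Action Safe Policy Improvement

In this section the learner does not know $\pi_b$, and $0\le\gamma<1$ is arbitrary.

### 5.1 Preliminaries

We allow deterministic policies to be *partial*, that is, defined only on a set of states containing $s_0$. An episode that leaves this set ends with outcome 0. This defines $\rho$, $d$ and $h$ for partial policies. Extending a partial policy can only increase these quantities, so our guarantees hold for every extension.

**Definition 2.** The *last-action policy* of a sequence of episodes is defined on the states they visit. In each such state it plays the action taken at the most recent visit.

The choice of the last action matters. Suppose the baseline waits in $s_0$ with probability 0.6, and otherwise moves to an absorbing goal that gives the only reward. For $\gamma$ near 1 its performance is near 1. Its most likely action has performance 0, and the first recorded action has expected performance at most 0.4. The last recorded action is almost always the move.

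The identity in the next lemma is the classical splitting of Section 3.3, combined with Proposition 1. We need the inequality to keep the horizon out of our bounds.

**Lemma 1.** Let $K$ be any kernel with $K(\partial|s,a)>0$ for all pairs, and let $\pi$ be a policy. Let $F$ be the last-action policy of independent episodes $\dots,e_{-2},e_{-1}$ of $\pi$ under $K$. Then, for every pair $x$,
$$E[d_F(x)]=d_\pi(x)\qquad\text{and}\qquad E[h_F(x)]\le h_\pi(x).$$

*Proof.* Discard the states and actions that $\pi$ never uses. Then $F$ is almost surely defined everywhere. For a policy $\sigma$, let $K_\sigma$ be its transition matrix on the states other than $\partial$, and put $\Delta(\sigma)=\det(I-K_\sigma)>0$.

*The law of $F$.* Join the episodes by moves from $\partial$ to $s_0$. This gives the past of a stationary irreducible chain, conditioned on being in $\partial$ at time 0. Given the states, the actions are independent, and a move from $s$ to $y$ uses $a$ with probability proportional to $\pi(a|s)K(y|s,a)$. By Proposition 1(a), the joint law of $F$ and the last-exit tree $T$ is proportional to
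$$\prod_s\pi(F(s)|s)\,K(T(s)|s,F(s)).$$
Summing over trees with Proposition 1(b) gives
$$\mathbb P(F=f)\ \propto\ \Delta(f)\prod_s\pi(f(s)|s). \tag{5}$$

For a state $z$, let $\sigma^a$ play $a$ in $z$ and agree with $\sigma$ elsewhere. A determinant is linear in each row, so the numbers
$$\lambda_a=\sigma(a|z)\,\Delta(\sigma^a)/\Delta(\sigma)$$
sum to one. Start from $\pi$ and treat the states in turn, each time replacing $\sigma$ by $\sigma^a$ with probability $\lambda_a$. The determinants telescope, so the final policy has the law in Equation 5. It therefore suffices to prove both claims for one such step.

*The occupancy.* Let $v_\sigma(y)$ be the expected number of uses of $x$ when starting in $y$. By Cramer's rule, $\Delta(\sigma)v_\sigma(y)$ is a determinant in which only row $z$ depends on $\sigma(\cdot|z)$, and it does so affinely. Hence $\sum_a\lambda_av_{\sigma^a}(y)=v_\sigma(y)$. Taking $y=s_0$ gives the first claim.

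*The hitting probability.* Let $\psi(y)$ be the probability of reaching $z$ from $y$, with $\psi(z)=1$. It does not depend on the action in $z$. Splitting an episode at its first visit to $z$ gives
$$v_{\sigma^a}(y)=v_\sigma(y)+\psi(y)\xi_a,\qquad\text{where }\xi_a=v_{\sigma^a}(z)-v_\sigma(z).$$
By the previous paragraph, $\sum_a\lambda_a\xi_a=0$. Put
$$q=1+\sum_{y\ne\partial}K(y|x)v_\sigma(y),\qquad c=\sum_{y\ne\partial}K(y|x)\psi(y).$$
Given at least one use of $x$, the expected number of uses is $q$ under $\sigma$ and $q+c\xi_a\ge1$ under $\sigma^a$. So $h_\sigma(x)=v_\sigma(s_0)/q$, and likewise for $\sigma^a$. Subtracting gives
$$h_{\sigma^a}(x)-h_\sigma(x)=\big(\psi(s_0)-c\,h_\sigma(x)\big)\,\frac{\xi_a}{q+c\xi_a}.$$
The first factor is non-negative, because using $x$ and then reaching $z$ is one way of reaching $z$. The second factor is at most $\xi_a/q$, whose $\lambda$-average is zero. Hence $\sum_a\lambda_ah_{\sigma^a}(x)\le h_\sigma(x)$. ∎

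With finitely many episodes some states are unseen, and the set of unseen states is correlated with the recorded actions. We handle this by applying Lemma 1 to the baseline conditioned to avoid a state. The use of Jensen's inequality follows the expectation-maximization bound of Dayan and Hinton [3].

**Theorem 3.** Let $f$ be the last-action policy of $n\ge1$ episodes of $\pi_b$, and let $p_z$ be the probability that an episode of $\pi_b$ visits the state $z$. Then
$$\rho(\pi_b)-E[\rho(f)]\le\sum_zp_z(1-p_z)^n\le\frac{S}{en}.$$

*Proof.* Prepend infinitely many independent episodes to the data. This extends $f$ to a policy $F$ as in Lemma 1. Since $\rho$ is linear in $d$, we have $E[\rho(F)]=\rho(\pi_b)$. Fresh episodes of $f$ and $F$ can be coupled to agree until they reach an unseen state. It thus suffices to show, for each $z\ne s_0$, that
$$\mathbb P(\text{a fresh episode of }f\text{ leaves the domain of }f\text{ at }z)\le p_z(1-p_z)^n. \tag{6}$$

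Let $\phi(s)$ be the probability that a baseline episode started in $s$ avoids $z$, with $\phi(z)=0$ and $\phi(\partial)=1$. Put $\phi(s,a)=\sum_yK(y|s,a)\phi(y)$. For $s\ne z$, both $\phi(s)$ and $\phi(s,a)$ lie in $[1-\gamma,1]$.

The data avoid $z$ with probability $(1-p_z)^n$. Condition on this event. The data are then independent episodes of the policy and kernel
$$\pi'(a|s)=\pi_b(a|s)\frac{\phi(s,a)}{\phi(s)},\qquad K'(y|s,a)=K(y|s,a)\frac{\phi(y)}{\phi(s,a)}.$$
Prepend infinitely many further episodes of $(\pi',K')$, and call the resulting extension $F'$. The kernels $K$ and $K'$ allow the same moves, apart from those into $z$. So $F'$ can be run under the true kernel $K$ until it reaches $z$ or $\partial$. The event in Equation 6 implies that this run reaches $z$.

Consider a complete episode $(s_0,a_0,\dots,s_m,a_m,\partial)$ of $F'$ that avoids $z$. Its probability under $K$ is its probability under $K'$ multiplied by
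$$\prod_{i=0}^m\frac{\phi(s_i,a_i)}{\phi(s_{i+1})}=\phi(s_0)\prod_{i=0}^m\frac{\pi'(a_i|s_i)}{\pi_b(a_i|s_i)},$$
where $s_{m+1}=\partial$. Sum over these episodes, average over $F'$ and apply Jensen's inequality. Writing $d'$ for occupancies under $K'$, we get
$$\mathbb P(\text{the run avoids }z)\ge\phi(s_0)\exp\Big(\sum_{s,a}E[d'_{F'}(s,a)]\,\ln\frac{\pi'(a|s)}{\pi_b(a|s)}\Big).$$
By Lemma 1, $E[d'_{F'}(s,a)]=d'_{\pi'}(s,a)$, which for each $s$ is proportional to $\pi'(a|s)$. The exponent is therefore a non-negative combination of Kullback–Leibler divergences. So the run avoids $z$ with probability at least $\phi(s_0)=1-p_z$, which proves Equation 6.

Finally, $p(1-p)^n\le pe^{-np}\le1/(en)$ for $0\le p\le1$. ∎

By Theorem 1, no deterministic learner has a better universal constant than $1/e$.

### 5.2 Algorithms

The last-action policy can have a loss of order one with constant probability, however large $n$ is. To control the tail we test it on held-out data. The test is the queue-based evaluator of Mandel et al. [8].

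**Replay.** The input is a partial deterministic policy $g$ and $n$ episodes.

1. Form $2L$ disjoint blocks of $\nu=\lfloor n/(2L)\rfloor$ episodes.
2. In each block, put the rewards and successors observed at each pair into a queue, in order of observation. The successor may be $\partial$.
3. In each block, simulate episodes of $g$ by consuming the queues. Stop when a required queue is empty or $\nu$ episodes are complete.
4. Take a block with the largest number $M$ of complete episodes, and let $\bar Y$ be their mean outcome. Return
$$[\ell(g),u(g)]=\Big[\bar Y-\sqrt{L/(2M)},\ \bar Y+\sqrt{L/(2M)}\Big]\cap[0,1],$$
or $[0,1]$ if $M=0$.

**Last-Action-SPI.** The input consists of three sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $n$ episodes each, a hyper-parameter $\tau\in(0,\infty]$ and a *proposal* $g$. The proposal is any deterministic policy computed without $\mathcal D_3$, for example by RaMDP.

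1. Let $f_0$ be the last-action policy of $\mathcal D_1$.
2. Put $k=\lceil S/\eta\rceil$ and $J=\lfloor n/k\rfloor$. Let $f_1,\dots,f_J$ be the last-action policies of disjoint groups of $k$ episodes from $\mathcal D_2$.
3. Run Replay on $\mathcal D_3$ for each of $f_0,\dots,f_J,g$. Let $g^*$ be a candidate with the largest lower bound, and call this bound $\ell^*$.
4. Return $g^*$ if $u(f_0)<\ell^*$ or $u(f_0)-\ell(f_0)>\tau$. Otherwise return $f_0$. Extend the returned policy arbitrarily.

So $f_0$ is replaced when it is demonstrably worse than another candidate, or when it is too uncertain. The second rule protects the tail at the expense of the mean. Each candidate needs one pass over $\mathcal D_3$, so the running time is polynomial.

### 5.3 Safety Guarantee

The accuracy of Replay is governed by
$$\Gamma(g)=\sum_x\left(\frac{d_g(x)}{d_{\pi_b}(x)}+\frac{h_g(x)}{h_{\pi_b}(x)}\right),\qquad W(g)=32\sqrt{\frac{L^3\,\Gamma(g)}{n}},$$
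where $0/0=0$ and $c/0=\infty$ for $c>0$. The pair played in $s_0$ shows that $\Gamma(g)\ge1$.

For a single policy, $\Gamma$ can be arbitrarily large. However, a last-action policy $f$ of any number of baseline episodes is a restriction of the policy $F$ in Lemma 1. Therefore
$$E[\Gamma(f)]\le2SA\qquad\text{and}\qquad E[W(f)^2]\le\eta^2. \tag{7}$$
This is why no coverage assumption is needed.

**Theorem 4.** For every MDP and baseline, the output $\hat\pi$ of Last-Action-SPI and its loss $Z$ satisfy
$$E[Z]\le\frac Sn+\frac{\eta^2}{\tau},\qquad \mathrm{CVaR}_\alpha(Z)\le4\eta+\min\Big\{\tau,\frac\eta{\sqrt\alpha}\Big\}, \tag{8}$$
and
$$E[\rho(\hat\pi)]\ge E\big[\max\{0,\rho(g)-W(g)\}\big]-2\eta. \tag{9}$$

For $t\ge8\eta$, the choice $\tau=t/2$ gives $\mathrm{Tail}\le t$ and $\mathrm{Mean}\le S/n+2\eta^2/t$. The choice $\tau=\infty$ gives $\mathrm{Mean}\le S/n$ and $\mathrm{Tail}\le2\eta/\sqrt\alpha$. Together with Theorems 1 and 2, this establishes Table 1. Equation 9 shows that the gain of a well-covered proposal is retained.

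*Proof.* By Lemma 2 below, each candidate $f$ satisfies
$$\ell(f)\le\rho(f)\le u(f)\qquad\text{and}\qquad u(f)-\ell(f)\le W(f), \tag{10}$$
except with probability $3ne^{-L}$. There are at most $3n$ candidates.

*Some candidate is certified to be near the baseline.* We claim that, given Equation 10 and outside a further event of probability $e^{-L}$,
$$\ell^*\ge\rho(\pi_b)-3\eta. \tag{11}$$
This is trivial if $\rho(\pi_b)\le3\eta$, so assume otherwise. Then $\eta<1/3$ and $k\le2S/\eta$. Hence $n/k\ge1058L^3A/\eta$, and so $J\ge L/\eta$.

The variables $X_j=\rho(f_j)-W(f_j)$, for $1\le j\le J$, are independent, identically distributed and at most 1. Theorem 3 and Equation 7 give
$$E[X_j]\ge\rho(\pi_b)-\frac S{ek}-\eta\ge\rho(\pi_b)-2\eta.$$
With $q=\mathbb P(X_j\ge\rho(\pi_b)-3\eta)$ we also have $E[X_j]\le q+\rho(\pi_b)-3\eta$. Thus $q\ge\eta$. Except with probability $(1-\eta)^J\le e^{-L}$, some $X_j$ is therefore at least $\rho(\pi_b)-3\eta$. Equation 10 gives $\ell(f_j)\ge X_j$, and the claim follows.

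Let $G$ be the event that Equation 10 holds for all candidates and Equation 11 holds. Then
$$\mathbb P(G^c)\le10n^2e^{-L}\le\alpha/n.$$
Write $W_0=W(f_0)$.

*The tail.* On $G$ we have
$$\rho(\hat\pi)\ge\ell^*-\min\{\tau,W_0\}. \tag{12}$$
This is clear if $g^*$ is returned by the test in step 4. Otherwise $u(f_0)\ge\ell^*$, and the interval of $f_0$ has length at most $\min\{\tau,W_0\}$. Equations 11 and 12 yield
$$Z\le3\eta+\min\{\tau,W_0\}+1_{G^c}.$$
The CVaR bound follows from subadditivity, Equations 1 and 7, and $1/n\le\eta$.

*The mean.* On $G$ we have
$$\rho(\hat\pi)\ge\rho(f_0)-W_0^2/\tau. \tag{13}$$
This is clear if $f_0$ is kept. If $u(f_0)<\ell^*$, then $\rho(g^*)>\rho(f_0)$. In the remaining case $W_0>\tau$, and
$$\rho(g^*)\ge\ell^*\ge\ell(f_0)\ge\rho(f_0)-W_0\ge\rho(f_0)-W_0^2/\tau.$$
Theorem 3 and Equations 7 and 13 now give
$$E[Z]\le\frac S{en}+\frac{\eta^2}\tau+\frac\alpha n\le\frac Sn+\frac{\eta^2}\tau.$$

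*The proposal.* On $G$ we have $\ell^*\ge\max\{0,\rho(g)-W(g)\}$. Insert this into Equation 12, and use $E[W_0]\le\eta$ and $\mathbb P(G^c)\le\eta$. This gives Equation 9. ∎

We still owe the accuracy of Replay.

**Lemma 2.** Let $g$ be a partial deterministic policy chosen independently of the $n$ episodes given to Replay. With probability at least $1-3ne^{-L}$, the interval $[\ell(g),u(g)]$ contains $\rho(g)$ and has length at most $W(g)$.

*Proof.* Condition on $g$. Generate a block by attaching to each pair an infinite list of independent reward-successor samples. The baseline reads the next entry whenever it uses the pair. The queue of $x$ then consists of the first $N(x)$ entries, where $N(x)$ is the count of $x$ in the block.

Running $g$ on the infinite lists, from their beginning, produces independent episodes of $g$. Replay reproduces an initial segment of these. Apply Hoeffding's inequality to every length $m\le\nu$ in every block. This shows that the interval misses $\rho(g)$ with probability at most $2ne^{-L}$.

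For the length, put $m=\lfloor\nu/(64L\Gamma(g))\rfloor\le\nu$. If $m=0$, then $n<2L(64L\Gamma(g)+1)$, so $W(g)\ge1$ and there is nothing to prove. Let $m\ge1$. Then $\Gamma(g)$ is finite, so $g$ uses only pairs with $h_{\pi_b}(x)>0$. We show that one block completes $m$ episodes with probability at least $1/2$.

Let $U(x)$ be the number of entries of $x$ read by the first $m$ episodes of $g$ on the infinite lists. It suffices that $U(x)\le N(x)$ for all $x$. Fix $x$, and abbreviate $h=h_{\pi_b}(x)$ and $d=d_{\pi_b}(x)$.

If $\nu h<16L$, then
$$\mathbb P(U(x)>0)\le m\,h_g(x)\le\frac{16Lm}{\nu}\cdot\frac{h_g(x)}h.$$

Now let $\nu h\ge16L$. Given that a baseline episode uses $x$, its number of uses is geometric on $\{1,2,\dots\}$ with mean $d/h$. By Bernoulli's inequality, this number is at least $d/(2h)$ with probability at least $1/2$. By the Chernoff bound, at least $\nu h/4$ episodes of the block use $x$ that often, except with probability $e^{-\nu h/16}\le e^{-L}$. In that case $N(x)\ge\nu d/8$. Markov's inequality then gives
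$$\mathbb P(U(x)>N(x))\le e^{-L}+\frac{8m}{\nu}\cdot\frac{d_g(x)}d.$$

Summing over $x$, the block fails with probability at most
$$SAe^{-L}+\frac{16Lm\,\Gamma(g)}\nu\le\frac12.$$
The $2L$ blocks are independent, so $M\ge m$ except with probability $4^{-L}\le e^{-L}$. Since $m\ge1$, we have
$$m\ge\frac{\nu}{128L\,\Gamma(g)}\ge\frac n{512L^2\,\Gamma(g)}.$$
The length of the interval is then at most $\sqrt{2L/m}\le W(g)$. ∎

## 6 Critical Discussion of the Bounds

**The restricting class.** The limits in Table 1 disappear once the learner may return the baseline, even if it must keep the same improvement guarantee.

**Proposition 2.** There is a learner that returns either the proposal $g$ or $\pi_b$, satisfies Equation 9, and has $\mathrm{Mean}\le\alpha/n$ and $\mathrm{Tail}\le1/n$.

*Proof.* Let $\bar Y$ be the mean outcome in $\mathcal D_1$, and run Replay for $g$ on $\mathcal D_3$. Return $g$ if $\ell(g)>\bar Y+\sqrt{L/(2n)}$, and $\pi_b$ otherwise. Except with probability $(3n+2)e^{-L}\le\alpha/n$, the conclusion of Lemma 2 holds and $|\bar Y-\rho(\pi_b)|\le\sqrt{L/(2n)}$. On that event $Z\le0$, and the performance is at least
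$$\ell(g)-\sqrt{2L/n}\ge\max\{0,\rho(g)-W(g)\}-\eta.$$
The three claims follow, using Equation 1 for the tail. ∎

So the worst-case CVaR gap between greedy penalizing algorithms and restricting algorithms cannot be closed by any choice of penalty.

**High-confidence penalties.** Suppose a deterministic learner loses at most $\lambda\sqrt{SA/n}$ with probability $1-n^{-2}$ on every instance, where $\lambda\ge1$ is polylogarithmic. Take $\alpha=1/n$. Then $\mathrm{Tail}<t=2\lambda\sqrt{SA/n}$. Once $n$ exceeds $SA$ by a sufficient polylogarithmic factor, Theorem 2(b) applies and gives
$$\mathrm{Mean}=\Omega\Big(\frac1{\lambda L}\sqrt{\frac{SA}n}\Big).$$
Up to logarithms, such a learner needs $SA/\zeta^2$ episodes to reach a worst-case mean loss $\zeta$. By Theorem 3, the last-action policy needs only $S/(e\zeta)$.

**Scope.** The following restrictions should be kept in mind.

- The ratio $\eta/\kappa$ is of order $L^2$, with a large constant. Theorems 2 and 4 identify rates and do not give practical thresholds. Theorem 3 has no such slack.
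- At the fixed level $\alpha=1\%$, the middle row of Table 1 lies within this logarithmic gap. There, $\tau=\infty$ attains both optimal rates, the one for the CVaR up to logarithms. The trade-off appears as $\alpha$ decreases.
- Theorem 2 needs some condition on the horizon, since only $s_0$ matters when $\gamma=0$. For $\gamma=0.95$, as in Scholl et al. [14], our condition allows more than 10,000 states.
- The results concern worst cases over independent episodes. They do not predict the ranking of algorithms on a particular benchmark. The lower bounds do not cover penalizing methods with a stochastic output, such as the non-greedy DUIPI variant tested in [14].

## 7 Conclusion

We determined, up to logarithmic factors, how safely a stochastic baseline can be replaced by a deterministic policy. The mean loss can be kept at order $S/n$, while the CVaR loss cannot be pushed below order $\sqrt{SA/n}$. Between these extremes the product of the two losses is of order $SA/n$, and Last-Action-SPI attains this trade-off without knowing the baseline. In the worst case, therefore, the CVaR weakness of the greedy penalizing algorithms follows from the form of their output.

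It remains open to remove the logarithmic gap, to treat horizons shorter than $\log S$, and to extend the upper bounds to data from a single long trajectory.

## References

1. Anantharam, V., Tsoucas, P.: A proof of the Markov chain tree theorem. Statistics & Probability Letters 8, 189–192 (1989)
2. Chaiken, S.: A combinatorial proof of the all minors matrix tree theorem. SIAM Journal on Algebraic and Discrete Methods 3, 319–329 (1982)
3. Dayan, P., Hinton, G.E.: Using expectation-maximization for reinforcement learning. Neural Computation 9, 271–278 (1997)
4. Feinberg, E.A., Rothblum, U.G.: Splitting randomized stationary policies in total-reward Markov decision processes. Mathematics of Operations Research 37, 129–153 (2012)
5. Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret bounds for reinforcement learning. Journal of Machine Learning Research 11, 1563–1600 (2010)
6. Laroche, R., Trichelair, P., Tachet des Combes, R.: Safe policy improvement with baseline bootstrapping. In: ICML (2019)
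7. Li, G., Shi, L., Chen, Y., Chi, Y., Wei, Y.: Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics 52 (2024)
8. Mandel, T., Liu, Y.-E., Brunskill, E., Popović, Z.: Offline evaluation of online reinforcement learning algorithms. In: AAAI (2016)
9. Müller, J., Montúfar, G.: The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In: ICLR (2022)
10. Nadjahi, K., Laroche, R., Tachet des Combes, R.: Safe policy improvement with soft baseline bootstrapping. In: ECML PKDD (2019)
11. Petrik, M., Ghavamzadeh, M., Chow, Y.: Safe policy improvement by minimizing robust baseline regret. In: NeurIPS (2016)
12. Rajaraman, N., Yang, L.F., Jiao, J., Ramchandran, K.: Toward the fundamental limits of imitation learning. In: NeurIPS (2020)
13. Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., Russell, S.: Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In: NeurIPS (2021)
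14. Scholl, P., Dietrich, F., Otte, C., Udluft, S.: Safe policy improvement approaches and their limitations. arXiv:2208.00724 (2022)
15. Sharma, A., Benac, L., Parbhoo, S., Doshi-Velez, F.: Decision-point guided safe policy improvement. arXiv:2410.09361 (2024)
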